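# The exact recovery threshold of ADMM with continuation for SICA-penalized regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) with continuation is used to fit non-convex SICA-penalized regression with augmented Lagrangian parameter $\rho=1$. General convergence theory requires $\rho$ of order $p/n$ and does not identify the selected model. For Gaussian designs with $p/n\to\infty$ and a penalty close or equal to $L_0$, we find the signal strength, with its exact constant, at which the algorithm converges to the true model. There is a phase transition at $\rho=c_*\sqrt{p/n}$, where $c_*=0.3835\ldots$ solves an explicit equation. Above this value, one iteration per tuning parameter attains the information-theoretic boundary for exact recovery. Below it, the required signal is larger by an explicit factor, and coefficients of intermediate size prevent convergence. For $\rho=1$ and $p$ up to nearly $n^{3/2}$, the factor is $(p/n)^{3/4}/(2\sqrt\pi)$.

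**Keywords:** ADMM; continuation; phase transition; SICA; support recovery

**Mathematics Subject Classifications:** 62J05; 62J07; 90C26

## 1. Introduction

Suppose that we observe
$$y=X\beta+\varepsilon,\tag{1}$$
where $X\in\mathbb R^{n\times p}$, $p>n$, and the noise has variance $\sigma^2$. The true model is $\mathcal A=\{j:\beta_j\ne0\}$, of size $s\ge1$. The smooth integration of counting and absolute deviation (SICA) method of Lv and Fan [2] minimizes
$$\frac1{2n}\|y-X\theta\|^2+\sum_{j=1}^pp_{\lambda,a}(\theta_j),\qquad p_{\lambda,a}(x)=\lambda\frac{(a+1)|x|}{a+|x|}.\tag{2}$$
The case $a=0$ is the $L_0$ penalty.

Shi, Wu, Xu and Jiao [1] solve (2) by ADMM [3] along a decreasing sequence of values of $\lambda$. They take $a$ small, set $\rho=1$ and perform one iteration per value. Their convergence theorem assumes that the iterates are bounded and that the multiplier increments vanish. Their experiments measure how often the true model is found. This leaves a basic question: for which signals, and for which $\rho$, does the algorithm converge to the true model?

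The general theory of non-convex ADMM [4–6] gives stationarity when $\rho$ exceeds a multiple of $\|X^TX/n\|\approx p/n$, a requirement that is tight in the worst case [6]. Sensitivity to $\rho$ has been observed empirically [7], and cycles are known in specially constructed examples [8]. Barber and Sidky [9] bound averaged iterates under a restricted strong convexity condition, which limits the concavity of the penalty. Hayakawa [10] predicts mean squared errors when $p/n$ is fixed. One-step ADMM paths were proposed in [11].

Recovery guarantees along a continuation path are available for proximal gradient and active set methods [12–14]. The boundary for exact recovery by any method is $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$ in the settings of [15,16]; see also [17]. To our knowledge, no sharp recovery threshold has been proved for non-convex ADMM.

To state ours, define $V(c)>0$ for $0<c<2$ by
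$$\int_0^{V(c)}\frac{x\,dx}{1-cx+x^2}=\frac{2\pi c}{\sqrt{4-c^2}},\tag{3}$$
and put $V(c)=\infty$ for $c\ge2$. Let
$$\omega=\sqrt{n/p},\qquad c=(1+\rho)\omega,\qquad \Psi=\max\Big\{1,\frac1{\rho\omega V(c)}\Big\}.\tag{4}$$
We make three contributions.

1. We prove that the recovery threshold of the algorithm is
$$\beta_{\rm crit}=\frac{\sigma}{\sqrt n}\big(\Psi\sqrt{2\log p}+\sqrt{2\log s}\big)\tag{5}$$
(Theorem 3.3). Here $\Psi\to1$ if and only if $\liminf\rho\sqrt{n/p}\ge c_*$, where $c_*=0.3835\ldots$ is the root of
$$\log\frac1c=\frac{c}{\sqrt{4-c^2}}\Big(2\pi-\arccos\frac c2\Big).\tag{6}$$

2. We classify the long-run behaviour of each coefficient (Theorem 3.1). In particular, for $\rho=1$ the assumption of [1] on the multiplier increments fails with probability tending to one over a wide range of signals.

3. For $\rho\asymp\sqrt{p/n}$ we prove recovery under the sample size condition $s\log p=o(n)$, in $\sqrt{p/n}$ iterations up to a logarithmic factor (Theorem 3.2).

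The mechanism is as follows. While a coefficient is held at zero, its multiplier builds up to the threshold. On release, this stored amount acts as a velocity, and the coefficient moves as an oscillator with damping $c$. If it swings back to zero, the process starts again.

Spiralling of ADMM near a solution is well known [18,19], and critical velocities of this kind occur in the theory of stick–slip friction [20]. We also borrow two proof ideas: bounding the error by the current threshold [13], and comparison with a problem restricted to the true model [21].

Section 2 describes the algorithm and reduces it to weakly coupled oscillators. Section 3 proves the main theorems, and Section 4 discusses their scope.

## 2. ADMM with continuation

### 2.1. Methodology

Let $H=X^TX/n$. A *schedule* is a non-increasing sequence $\lambda_k>0$. Starting from $\theta^0=\tau^0=0$, the algorithm is
$$\begin{aligned}\beta^{k+1}&=(H+\rho I)^{-1}(X^Ty/n+\rho\theta^k-\tau^k),\\ \theta^{k+1}&=\mathbb T_{\lambda_k/\rho,a}(\beta^{k+1}+\tau^k/\rho),\\ \tau^{k+1}&=\tau^k+\rho(\beta^{k+1}-\theta^{k+1}).\end{aligned}\tag{7}$$
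Here $\mathbb T_{\lambda/\rho,a}$ maps each coordinate $z$ to a minimizer $\theta$ of $\frac12(\theta-z)^2+p_{\lambda/\rho,a}(\theta)$, with ties resolved in favour of zero. Repeating values of $\lambda$ allows any number of inner iterations. The multiplier is warm-started along with $\theta$. For constant $\lambda$, the fixed points of (7) are the Karush–Kuhn–Tucker (KKT) points of [1].

Put $\Lambda=(a+1)\lambda/\rho$ and $T=\inf_{x>0}\{x/2+\Lambda/(a+x)\}$. Thus $T=\sqrt{2\Lambda}-a/2$ if $2\Lambda\ge a^2$, and $T=\Lambda/a$ otherwise (cf. [1,22]). With $u=z-\theta$, we have:

**(T1)** If $\theta=0$, then $|z|\le T$. If $\theta\ne0$, then $|z|\ge T$ and $\theta$ has the sign of $z$. In both cases $|u|\le T$.

**(T2)** If $T\ge a/2$ and $\theta\neq0$, then $|\theta|\ge T-a/2$, $u=\operatorname{sgn}(\theta)\Lambda a/(a+|\theta|)^2$ and $|u|\le a/2$.

Indeed, for a non-zero minimizer, comparison with zero gives $|z|\ge|\theta|/2+\Lambda/(a+|\theta|)$. Stationarity gives $|z|=|\theta|+\Lambda a/(a+|\theta|)^2$. Hence $(a+|\theta|)^2\ge2\Lambda$, and both statements follow.

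Let $T_k$ be the threshold at step $k$. We describe a schedule by its *levels* $\ell_k=\rho T_k$, and write
$$\ell=\lim_k\ell_k,\quad \ell_*=\sigma\sqrt{\frac{2\log p}n},\quad \ell_{\max}=\|X^Ty/n\|_\infty,\quad \gamma=\frac{\omega}{10}\min(c,c^{-1}).$$
Fix any constant $C_0\ge1$. A schedule is *admissible* if
$$C_0\ell_0\ge\ell_{\max},\qquad \ell_i\le C_0e^{\gamma(k-i)}\ell_k\quad(i\le k).\tag{8}$$
In words, it starts high enough and does not fall too quickly. It may depend on the data.

We assume the following throughout, as $n\to\infty$.

**(C1)** The entries of $X$ are independent $N(0,1)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Moreover, $p/n\to\infty$ and $s\log p=o(n)$.

**(C2)** $1\le\rho=O(\sqrt{p/n})$.

**(C3)** $0\le a\sqrt s=o(\omega\ell_*)$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $C_0$, on the bound in (C2) and on a fixed margin $\eta$. Terms $o(\cdot)$ are uniform in the iteration number, the coordinate and the schedule. With $\kappa=1/(1+\rho\omega^2)$, we will often use
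$$\omega\le c/2\le\rho\omega\le c\lesssim1,\quad \omega=o(\sqrt c),\quad\gamma\asymp c\omega,\quad 1-\kappa=\kappa\rho\omega^2.$$

### 2.2. The critical velocity

A *free motion* is a solution of $e''+ce'+e=0$. Its state $(e,e')$ evolves by $\exp(tJ_c)$, where $J_c=\begin{pmatrix}0&1\\-1&-c\end{pmatrix}$. The squared norm of the state has derivative $-2c(e')^2\le0$.

**Lemma 2.1.** *Let $0<c<2$, $\Omega=\sqrt{1-c^2/4}$ and $V=V(c)$.*

*(a) For $v\ge0$, the free motion from $(-1,v)$ increases to a positive maximum and then decreases to a minimum at a time $t_v\le2\pi/\Omega$, where*
$$e(t_v)=-\exp\int_V^v\frac{x\,dx}{1-cx+x^2}.$$
*If $v<V$, then $e(t)>-1$ for all $t>0$. This last conclusion also holds for $c\ge2$ and every $v\ge0$.*

*(b) Put $V_1=V/(1-cV+V^2)$. For all real $b,v$, the free motion from $(-b,v)$ satisfies*
$$b+e(t_V)=V_1(Vb-v),\qquad |e'(t)|\le|v|+|b|(V_1+|t-t_V|).$$

*(c) The function $V$ is continuous, $V^2\ge e^{\pi c}-1$, and $V\sim\sqrt{2\pi c}$ as $c\to0$. Moreover, $cV(c)\ge1$ if and only if $c\ge c_*$.*

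**Proof.** Let $r=-c/2+\mathrm i\Omega$. The function $U=-e+re'$ satisfies $U'=rU$ and $\operatorname{Im}U=\Omega e'$. Its initial value $1+rv$ has argument $\phi\in[0,\pi)$. Thus $e'$ changes sign at $\Omega t=\pi-\phi$ and at $\Omega t_v=2\pi-\phi$, and
$$\log(-e(t_v))=\log|1+rv|-\frac c{2\Omega}(2\pi-\phi).\tag{9}$$
The right side equals $-\pi c/\Omega$ at $v=0$ and has derivative $v/(1-cv+v^2)$. This gives the formula in (a). If $v<V$, the state has norm less than one from time $t_v$ on.

Let $S$ be the free motion from $(0,1)$. The motion from $(-b,v)$ is given by $b+e=b\int_0^tS+vS$. For $c\ge2$ we have $S>0$ on $(0,\infty)$, which completes (a). For $c<2$ we have $S=e^{-ct/2}\sin(\Omega t)/\Omega$, so $S(t_V)=-V_1$. Part (b) follows because $b+e(t_V)$ vanishes at $(b,v)=(1,V)$ and $|S'|\le1$.

Continuity and the asymptotic formula follow from (3). At $v=V$, (9) gives $\log|1+rV|\ge\pi c/2$, and hence the lower bound. At $v=1/c$ we have $|1+rv|=1/c$ and $\phi=\arccos(c/2)$. So $1/c\le V$ exactly when the left side of (6) is at most the right side. The left side is decreasing in $c$ and the right side is increasing. ∎

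For the quantities in (4), part (c) implies
$$v_*:=\frac1{\rho\omega\Psi}=\min\Big\{V(c),\frac1{\rho\omega}\Big\}\asymp\sqrt c,\qquad \Psi>1\ \Rightarrow\ c<1.\tag{10}$$

### 2.3. Reduction to weakly coupled oscillators

Let $b$ be the oracle estimator, that is, the least squares fit on $\mathcal A$, extended by zero. Put $\xi=y-Xb$ and $\zeta=X^T\xi/n$, so that $\zeta_{\mathcal A}=0$. Define
$$e^k=\theta^k-b,\quad u^k=\tau^k/\rho,\quad w^k=\beta^{k+1}+u^k-\theta^k,\quad f^k=2e^k-e^{k-1},$$
with $e^{-1}=-b$ and $w^{-1}=0$. Then (7) gives
$$\theta^{k+1}=\mathbb T_{\lambda_k/\rho,a}(\theta^k+w^k)=\theta^k+w^k-u^{k+1},\qquad \rho w^k=\zeta-H(\beta^{k+1}-b),\tag{11}$$
and $\beta^{k+1}-b=f^k+w^k-w^{k-1}$. Let $K=H(H+\rho I)^{-1}$. Solving for $w^k$, we obtain
$$w^k=\omega W^k+\nu^k,\qquad \omega W^k=-\sum_{i=0}^kK^{i+1}f^{k-i},\qquad\rho\nu^k=(I-K^{k+1})\zeta.\tag{12}$$
Set $D_0=\omega^{-2}K-\kappa I$, and $D_i=\omega^{-2}K^i(K-\kappa I)$ for $i\ge1$. Then
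$$W^k=\kappa W^{k-1}-\kappa\omega f^k+\omega Z^k,\qquad Z^k=-\sum_{i=0}^kD_if^{k-i}.\tag{13}$$
Hence the state $x_j^k=(e_j^k,W_j^k)^T$ of coordinate $j$ satisfies, for $k\ge-1$,
$$x_j^{k+1}=Mx_j^k+\omega F_j^k+\omega\binom0{Z_j^{k+1}},\tag{14}$$
where $x_j^{-1}=(-b_j,0)^T$, $F^{-1}=0$ and
$$M=\begin{pmatrix}1&\omega\\-\kappa\omega&\kappa(1-2\omega^2)\end{pmatrix},\qquad F_j^k=\frac{\nu_j^k-u_j^{k+1}}\omega\binom1{-2\kappa\omega}.$$

These identities are exact. They also hold for the iteration *restricted to* a set $\mathcal B\supset\mathcal A$, in which $\theta_j$ is forced to be zero for $j\notin\mathcal B$. If the restricted iteration has $|w_j^k|<T_k$ for all $k$ and all $j\notin\mathcal B$, then by induction it coincides with (7).

Write $\delta_0=\sqrt{\log p/n}$, $g_0=1$, and $g_i=\gamma e^{-3\gamma i}$ for $i\ge1$.

**Lemma 2.2.** *With probability tending to one, the following hold for all indices.*

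*(a) The $n$ non-zero eigenvalues of $H$ lie in $\omega^{-2}[1-3\omega,1+3\omega]$, and $\max(\kappa,\|K\|)\le e^{-4\gamma}$. Also $|H_{jl}-1_{j=l}|\lesssim\delta_0$ and $\|H_{\mathcal{AA}}-I\|=o(1)$.*

*(b) $|(D_i)_{jl}|\lesssim g_i(\delta_0+\omega^21_{j=l})$ and $\|(D_i)_{\mathcal{AA}}\|=o(g_i)$.*

*(c) $\|\rho\nu^k-(1-\kappa^{k+1})\zeta\|_\infty\lesssim\omega e^{-2\gamma k}\ell_*$.*

*(d) $\|\zeta\|_\infty=(1+o(1))\ell_*$. For a fixed $\eta\in(0,1/2)$, at most $p^{4\eta}$ indices have $|\zeta_j|>(1-2\eta)\ell_*$.*

**Proof.** (a) The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [23]. Apply this to $X^T$ and $X_{\mathcal A}$, and note that $\rho\omega^2\ge5\gamma$. The entrywise bound follows from Bernstein's inequality.

(b) Let $\varphi(h)=h/(h+\rho)$ and $L=\omega^{-2}$, so that $\varphi(L)=\kappa$. On the interval in (a), $|\varphi'|\lesssim\gamma/L$ and $|\varphi''|\lesssim\gamma/L^2$. Hence
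$$|\varphi^i-\kappa^i|\lesssim i\gamma\omega e^{-4\gamma i}\lesssim\omega e^{-3\gamma i}.\tag{15}$$
The functions $\psi_i=\varphi^i(\varphi-\kappa)$ therefore satisfy
$$|\psi_i|\lesssim\gamma\omega e^{-4\gamma i},\qquad\psi_i(h)=\kappa^i\varphi'(L)(h-L)+O(\gamma\omega^2e^{-3\gamma i}).$$
By (a), the non-zero eigenvalues $h_1,\dots,h_n$ have mean $L(1+O(\delta_0))$. So the mean of $\psi_i(h_1),\dots,\psi_i(h_n)$ is $O(g_i(\delta_0+\omega^2))$.

Let $P$ be the projection onto the range of $H$, and let $\psi(H)$ act as zero on the kernel. Then $\omega^2D_i=\psi_i(H)$ for $i\ge1$, and $\omega^2D_0=\psi_0(H)+\kappa(P-\omega^2I)$.

The eigenvectors of $H$ are Haar distributed. Given the eigenvalues, for a fixed unit vector $x$, the form $x^T\psi(H)x$ therefore has the law of $\sum_{m\le n}\psi(h_m)z_m^2/\|z\|^2$ with $z\sim N(0,I_p)$. By Bernstein's inequality, with probability at least $1-p^{-6}$,
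$$\Big|\omega^{-2}x^T\psi(H)x-\frac1n\sum_m\psi(h_m)\Big|\lesssim\delta_0\max_m|\psi(h_m)|.$$
Apply this to $\psi=1$ and to $\psi_i$ for $i\le p^2$, with $x$ a coordinate vector or a normalized sum or difference of two. This proves the entrywise bound for $i\le p^2$. For $i>p^2$ it follows from $\|D_i\|\le L\max|\psi_i|$, since $\gamma\gtrsim1/p$.

Finally, (a) gives $\|LP_{\mathcal{AA}}-I\|=o(1)$. Together with $\|\psi(H)_{\mathcal{AA}}\|\le\max|\psi|\,\|P_{\mathcal{AA}}\|$, this proves the operator bound.

(c) Let $\Gamma=XX^T/n$. The $j$th entry in question is $-X_j^T(\varphi(\Gamma)^{k+1}-\kappa^{k+1}I)\xi/n$. Given $X$, it is centred Gaussian, with standard deviation $O(\omega e^{-3\gamma k}\sigma/\sqrt n)$ by (15). Use a union bound for $k\le p^2$ and the Cauchy–Schwarz inequality for $k>p^2$.

(d) Given $(X_{\mathcal A},\varepsilon)$, the $\zeta_j$ with $j\notin\mathcal A$ are independent $N(0,\|\xi\|^2/n^2)$. Also $\|\xi\|^2/(n\sigma^2)\to1$ in probability. The claims follow from Gaussian tail estimates and Markov's inequality. ∎

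From now on we work on this event.

**Lemma 2.3.** *(a) We have $M=Q^{-1}\exp(\tilde\omega J_{\tilde c})Q$, where $\tilde\omega/\omega$ and $\tilde c/c$ are $1+O(\omega)$, and $Q=I+O(\omega)$ has first row $(1,0)$. Moreover, $\|M^k\|\lesssim e^{-4\gamma k}$.*

*(b) Let $|\cdot|$ be the Euclidean or the maximum norm on $\mathbb R^{\mathcal B}$, extended to pairs by summation. Suppose that the induced norms satisfy $|(D_i)_{\mathcal{BB}}|=o(cg_i)$. Let $x^k$ solve (14) on $\mathcal B$ with an arbitrary forcing $F$, and with $Z$ formed from $(D_i)_{\mathcal{BB}}$. If $\chi_k>0$ and $\chi_i\le C_0e^{\gamma(k-i)}\chi_k$ for $i\le k$, then for every $m$,*
$$\max_{k\le m}\frac{|x^k|}{\chi_k}\lesssim\frac{|x^{-1}|}{\chi_{-1}}+\frac1c\max_{k<m}\frac{|F^k|}{\chi_k}.$$

**Proof.** (a) The matrix $J=\omega^{-1}\log M$ equals $J_c+O(\omega)$. Since $\det M=1-\kappa c\omega$, its trace is $-c(1+O(\omega))$. Put $\varpi=\sqrt{\det J}$, and let $Q$ have rows $(1,0)$ and $(1,0)J/\varpi$. The Cayley–Hamilton theorem gives $QJQ^{-1}=\varpi J_{\tilde c}$ with $\tilde c=-\operatorname{tr}J/\varpi$. Take $\tilde\omega=\varpi\omega$.

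The eigenvalues of $J_c$ have real part at most $-5\gamma/\omega$. The bound on $M^k$ follows from the explicit solution when $\tilde c\le1$, and from the Schur form when $\tilde c\ge1$.

(b) Call the left side $E$. Then $|Z^k|\le o(c)E\chi_k$ for $k\le m$. Sum (14), using (a) and $\omega\sum_ie^{-3\gamma i}\lesssim1/c$. This gives the stated bound with an extra term $o(1)E$, which is absorbed on the left. ∎

### 2.4. The motion of one coefficient

In this subsection $j\in\mathcal A$ and $\ell\ge\ell_*/2$, and the iteration may be restricted. By (C3) and Lemma 2.2(c), we have $a=o(cT_k)$ and $|\nu_j^k|\lesssim\omega T_k$. Hence (T1) and (T2) give
$$\|F_j^k\|\lesssim T_k/\omega\ \text{ always},\qquad\|F_j^k\|=o(\sqrt c)\,T_k/\omega\ \text{ if }\theta_j^{k+1}\ne0.\tag{16}$$
We omit the index $j$ in the next two proofs.

**Lemma 2.4 (Return).** *Fix $\eta\in(0,1)$. Suppose that $\Psi>1$, $|b_j|\le(1-\eta)\Psi\ell$ and $|Z_j^k|=o(\sqrt c)T_k/\omega$ for all $k$. Then, for large $n$, the sequence $\theta_j^k$ is neither eventually positive nor eventually negative.*

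**Proof.** By symmetry, suppose that it is eventually positive. Since $\theta^0=0$, there is a last index $m$ with $\theta^m\le0$. Put $v=w^m/\omega$. By (T1), $\theta^m+w^m\ge T_m$. Therefore
$$v\ge T_m/\omega,\qquad|\theta^m|\le\omega v,\qquad V(c)|b|\le(1-\eta)v.$$
By (10), $c<1$ and $|b|\lesssim v/\sqrt c$. It follows that
$$Qx^m=(-b+O(\omega v),\ \tilde v)^T,\qquad\tilde v=(1+o(1))v.$$

Apply Lemma 2.1(b) with damping $\tilde c$, noting that $V(\tilde c)\sim V(c)$ and $V_1\asymp\sqrt c$. The free motion from $(-b,\tilde v)$ has $b+e(t_V)\le-d\sqrt c\,v$ for a constant $d>0$. Within time $\tilde\omega$ of $t_V$, its speed is $O(v)$.

Let $N=\lceil t_V/\tilde\omega\rceil=O(1/\omega)$. By (16) and the hypothesis on $Z$, the terms added to $Mx^k$ in (14) during the $N$ steps after $m$ have total norm $o(\sqrt c\,v)$. Hence
$$\theta^{m+N}\le-d\sqrt c\,v+O(\omega v)+o(\sqrt c\,v)<0,$$
contradicting the choice of $m$. ∎

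**Lemma 2.5 (Settling).** *Fix $\eta\in(0,1)$. There are constants $\epsilon_0,C_1>0$ such that the following holds for large $n$. Suppose that*
$$|b_j|\ge(1+\eta)\Psi\ell_{k_0},\qquad k-k_0\ge C_1\gamma^{-1}\log(2+\|x_j^{k_0}\|/|b_j|).$$
*Suppose also that $\omega\sum_i|Z_j^i|\le\epsilon_0c|b_j|$ over each block of at most $1/\omega$ consecutive indices in $(k_0,k]$. Then $|e_j^k|\le|b_j|/2$.*

**Proof.** Normalize $b=1$. In this proof $o(\cdot)$ refers to $n\to\infty$ and $\epsilon_0\to0$, and no other constant depends on $\epsilon_0$. Let $\bar c\ge1$ be a constant bound on $c$.

Put $v_i=v_*/(1+\eta/i)$ for $i=1,2,3$. From $k_0$ on, all thresholds are at most $\omega v_1$. Call an index $i$ a *zero* if $\theta^i=0$. By (10) and (16), the terms added to $Mx^i$ in (14) have total norm $o(c)$ over any $O(1/\omega)$ steps that contain $O(1)$ zeros.

Let $R=\|Qx\|$, so that $R\ge|e|$. Multiplication by $M$ does not increase $R$. Fix a small constant $t_0$ and put $N=\lfloor t_0/\omega\rfloor$. Then $M^N$ multiplies $R$ by at most $1-d_1c$, for a constant $d_1>0$. Indeed, by compactness, $\int_0^{t_0/2}(e')^2$ is bounded below over free motions with unit initial state and damping in $[0,2\bar c]$.

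*Step 1: reducing the amplitude.* Let $R_0=\sqrt{1+v_2^2}$. We claim that a stretch of at most $N$ steps on which $R>R_0$ contains at most two zeros.

At such a zero $i$ we have $|W^i|\ge(1-o(1))v_2$. Thus $|w^i|>T_i$, and $\theta^{i+1}$ has the sign of $W^i$. This sign persists as long as $W$ keeps its sign and $|W|\ge v_2/4$. To see this, note that then $|w^l|>a/2$, so (T2) gives $|\theta^l+w^l|>T_{l-1}\ge T_l$.

Suppose that $i<i'$ are zeros in the stretch at which $W$ has the same sign. Between them, $x$ changes by at most $Ct_0(1+|W^i|)+o(1)$. For $t_0$ small enough there are two cases.

- If $|W^i|\ge1/(16\bar c)$, then $W$ changes by less than $|W^i|/2$.
- Otherwise $e\le-3/4$ and $|W|\le1/(8\bar c)$ throughout. The second row of (14) then gives $W^{l+1}-W^l\ge\omega Z^{l+1}$. So $W^i-o(c)\le W^l\le W^{i'}+o(c)$ for $i\le l\le i'$.

In both cases $W$ keeps its sign and $|W|\ge v_2/4$ on $[i,i']$. Then $i'$ cannot be a zero, which proves the claim.

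Consequently, a full stretch of $N$ steps with $R>R_0$ multiplies $R$ by at most $1-d_1c/2$. A shorter such stretch, or any single step, increases $R$ by at most $o(c)$. After $O(\gamma^{-1}\log(2+\|x^{k_0}\|))$ steps we therefore have, at all remaining indices,
$$R\le R_0+o(c),\qquad\text{and so}\qquad\theta\le0\ \Rightarrow\ |W|\le(1+o(1))v_2.\tag{17}$$

*Step 2: a trapping region.* Over $N$ steps without a zero, $R$ is replaced by at most $(1-d_1c)R+o(c)$, and it rises by at most $o(c)$ in between. A zero requires $R\ge1$.

Hence, once $R\le1-d_2c$ for a fixed $d_2>0$, no further zero occurs. After $O(1/\gamma)$ more steps, $R\le1/2$ at all remaining indices. By (17), a run of $C/\gamma$ steps without a zero also leads into this region. It remains to show that any zero occurring after Step 1 is followed by entry into the region within $O(1/\omega)$ steps.

*Step 3: the last release.* Let $i$ be such a zero. By (17), $x$ is bounded. While $\theta\le\eta/8$, (13) gives
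$$W^l-W^{l-1}\ge\kappa\omega\big(1-\eta/8-O(\omega)-\rho\omega W^{l-1}\big)+\omega Z^l.$$
Put $d_3=\eta/(8\bar c)$. Since $\rho\omega v_1\le1/(1+\eta)$, the bracket is at least $\eta/8$ whenever $W^{l-1}\le v_1+d_3$. So, as long as $\theta\le\eta/8$, the variable $W$ reaches $v_1+d_3$ within $O(1/\omega)$ steps and stays above $v_1+d_3/2$. Then $\theta$ increases by at least $\omega d_3/4$ per step. It follows that the first index $i'>i$ with $\theta^{i'}>\eta/8$ satisfies $i'-i=O(1/\omega)$.

Let $m$ be the last index before $i'$ with $\theta^m\le0$. By (T1), $w^m\ge|\theta^m|$. Together with (17), this gives
$$Qx^m=(-1,v)^T+o(c),\qquad-C\omega\le v\le v_3.$$
Consider the free motion from $(-1,v)$ with damping $\tilde c$. We claim that, for a constant $d_4>0$, its state has norm at most $1-d_4c$ after a bounded time. We also claim that $1+e\ge d_4c$ from the moment $1+e$ first reaches $\eta/16$.

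If $v<0$, the motion returns to $e=-1$ in time $O(\omega)$ with velocity in $[0,|v|]$. So we may assume $v\ge0$. For $\tilde c\le1$, the claims follow from Lemma 2.1(a), because
$$\int_{v_3}^{V(\tilde c)}\frac{x\,dx}{1-\tilde cx+x^2}\gtrsim c.$$
For $\tilde c\ge1$ we have $v\le2/c\le3<V(\tilde c)$. The claims then follow from Lemma 2.1(a) and compactness of $[1,2\bar c]\times[0,3]$.

There is no zero in $(m,i']$. Over the bounded time in question, the iterates stay within $o(c)$ of this free motion, up to and including the next zero. At $i'$ the free motion has passed $\eta/16$, so by the second claim no such zero occurs. By the first claim, the iterates reach $R\le1-d_4c/2$. Step 2 completes the proof. ∎

## 3. Convergence analysis

### 3.1. The three phases

The first theorem shows that a coefficient is missed if it is smaller than $\ell$, is unstable if it lies between $\ell$ and $\Psi\ell$, and is selected if it is larger than $\Psi\ell$.

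**Theorem 3.1 (Long-run behaviour).** *Assume (C1)–(C3) and*
$$s^2p^\alpha\le nc^4\quad\text{for some fixed }\alpha\in(0,1).\tag{18}$$
*Fix $0<\eta<\alpha/8$. With probability tending to one, the following hold simultaneously for all schedules.*

*(i) If $\ell<(1-\eta)\ell_*$, then $\operatorname{supp}\theta^k\not\subset\mathcal A$ for infinitely many $k$.*

*In the remaining parts, the schedule is admissible, $\ell\ge(1-\eta)\ell_*$ and $j\in\mathcal A$.*

*(ii) If $|b_j|\le(1-\eta)\ell$, then $\theta_j^k=0$ for all $k$.*

*(iii) If $|b_j|\le(1-\eta)\Psi\ell$, then $\theta_j^k$ is neither eventually positive nor eventually negative. If also $|b_j|\ge(1+\eta)\ell$, then $\tau^{k+1}-\tau^k\not\to0$, so the algorithm does not converge.*

*(iv) If $|b_j|\ge(1+\eta)\Psi\ell$, then $|\theta_j^k-b_j|\le|b_j|/2$ for all large $k$.*

*(v) Suppose that $\ell\ge(1+\eta)\ell_*$, $\min_{\mathcal A}|b_j|\ge(1+\eta)\Psi\ell$, and $\lambda_k$ is eventually constant. Then $\operatorname{supp}\theta^k\subset\mathcal A$ for all $k$, and the iterates converge linearly to a KKT point with*
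$$\operatorname{sgn}\theta^\infty=\operatorname{sgn}b,\qquad\|\theta^\infty-b\|\le\rho a\sqrt s=o(\ell_*).$$

**Proof.** (i) Suppose that $\operatorname{supp}\theta^k\subset\mathcal A$ for all large $k$. The finitely many earlier iterates contribute an exponentially decaying term to $Z_{\mathcal A}$, which we include in the forcing. Also $\nu_{\mathcal A}^k\to0$, so $\limsup_k|F^k_{\mathcal A}|_\infty\lesssim\ell_*/c$.

By (18), $s\delta_0=o(c^2)$, so Lemma 2.3(b) applies in the maximum norm. Take $\chi_k=\ell_*+C'e^{-\gamma k}$, where $C'$ is large and may depend on the trajectory. We obtain $\limsup_k|x_{\mathcal A}^k|_\infty\lesssim\ell_*/c^2$.

For $l\notin\mathcal A$, Lemma 2.2(b) now gives $\limsup_k|Z_l^k|=o(\ell_*)$. By (13), $\limsup_k\rho\omega|W_l^k|=o(\ell_*)$. But $\rho\nu_l^k\to\zeta_l$, and $\rho|w_l^k|\le\ell_k$ for large $k$ by (T1). Hence $\|\zeta\|_\infty\le\ell+o(\ell_*)$, contradicting Lemma 2.2(d).

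*Bounds used in (ii)–(v).* Let $\mathcal B=\mathcal A\cup\{l:|\zeta_l|>(1-\eta/2)\ell\}$. Lemma 2.2(d) and (18) give $|\mathcal B|\delta_0=o(c^2)$. Hence, in the maximum norm,
$$|H_{\mathcal{BB}}-I|_\infty=o(1),\qquad|(D_i)_{\mathcal{BB}}|_\infty=o(cg_i).$$
Since $H_{\mathcal{AA}}b_{\mathcal A}=X_{\mathcal A}^Ty/n$, we also have $\|b\|_\infty\le2\ell_{\max}\lesssim\ell_0$.

The iteration restricted to $\mathcal B$ has $|F_{\mathcal B}^k|_\infty\lesssim\ell_k/c$. Lemma 2.3(b), with $\chi_k=\ell_k$ and $\chi_{-1}=\ell_0$, yields
$$|x_{\mathcal B}^k|_\infty\lesssim\ell_k/c^2.$$
So the off-diagonal entries of the $D_i$ contribute $o(\ell_k)$ to each coordinate of $Z^k$. For $l\notin\mathcal B$, (13) and Lemma 2.2(c) then give
$$\rho|w_l^k|\le(1-\eta/2)\ell+o(\ell_k)<\ell_k.$$
Thus the restricted iteration is the actual one. For $j\in\mathcal A$, including the diagonal entries gives
$$|Z_j^k|\le o(\ell_k)+C\omega^2\ell_k/c^2=o(\sqrt c)\,T_k/\omega.\tag{19}$$

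(ii) Until $\theta_j$ first becomes non-zero, $f_j^k=-b_j$, and so $|Z_j^k|=o(\ell_k)$. By (13), $\rho|w_j^k|\le|b_j|+o(\ell_k)<\ell_k$. Hence $\theta_j$ remains zero.

(iii) The first assertion follows from (ii) if $\Psi=1$, and from (19) and Lemma 2.4 if $\Psi>1$.

For the second, suppose that $\tau^{k+1}-\tau^k\to0$, so that $\beta^k-\theta^k\to0$. Put $\Delta^k=\theta^{k+1}-\theta^k$. By (11),
$$\tau^{k+1}+\rho\Delta^k+He^{k+1}-\zeta\to0.\tag{20}$$
Taking differences gives $(\rho I+H_{\mathcal{BB}})\Delta_{\mathcal B}^{k+1}-\rho\Delta_{\mathcal B}^k\to0$. Since $H_{\mathcal{BB}}$ is positive definite, $\Delta^k\to0$.

Now solve (20) on $\mathcal B$, using $\|\tau^{k+1}\|_\infty\le\ell_k$, $\|\zeta\|_\infty\le2\ell$ and $\zeta_j=0$. We get $\limsup_k|e_j^k|\le(1+o(1))\ell<|b_j|$. So $\theta_j^k$ eventually has the sign of $b_j$, contradicting the first assertion.

(iv) Choose $k_0$ with $|b_j|\ge(1+\eta/2)\Psi\ell_{k_0}$. By (10) and (19), $|Z_j^k|=o(c|b_j|)$ for $k\ge k_0$. Apply Lemma 2.5.

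(v) Here $\mathcal B=\mathcal A$ by Lemma 2.2(d), and (iv) applies to every $j\in\mathcal A$. For large $k$, (T2) expresses $u_j^k$ as a fixed function of $\theta_j^k$. Between successive iterates its derivative has absolute value at most $2a/|b_j|=o(\omega/\Psi)=o(c\omega)$.

The differences $x^{k+1}-x^k$ solve (14) on $\mathcal A$ with forcing $F^{k+1}-F^k-(0,D_{k+2}f^0)^T$. The norm of this forcing is at most
$$o(c)\,|e^{k+2}-e^{k+1}|+C'e^{-\gamma k},$$
where $C'$ does not depend on $k$. Apply Lemma 2.3(b) with $\chi_k=e^{-\gamma k}$ and absorb the first term. This shows that $e^{\gamma k}|x^{k+1}-x^k|$ is bounded.

By (11) and (12), all the iterates converge linearly, and their limit is a fixed point of (7). It satisfies $H_{\mathcal{AA}}e_{\mathcal A}^\infty=-\rho u_{\mathcal A}^\infty$ with $\|u_{\mathcal A}^\infty\|\le a\sqrt s/2$. This gives the error bound. ∎

**Remark 3.1.** For $\rho=1$, condition (18) reads $s^2p^{2+\alpha}\le16n^3$. Take $s=1$, a coefficient equal to $4\ell_*$ and the constant level $\ell=2\ell_*$. This schedule is admissible with $C_0=3$, and $\Psi\to\infty$. By (iii), the hypothesis $\tau^{k+1}-\tau^k\to0$ of [1, Theorem 2.1] fails with probability tending to one. Thus the convergence at $\rho=1$ suggested in [1, Remark 2.1] does not hold in general, even when marginal screening finds the true model.

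### 3.2. Sample size and computational complexity

When $\rho\asymp\sqrt{p/n}$, recovery does not need (18). Without that condition we cannot bound the coupling in every coordinate. We show instead that the total disturbance decays geometrically.

**Theorem 3.2 (Recovery when $s\log p=o(n)$).** *Assume (C1)–(C3) and $\rho\asymp\sqrt{p/n}$. Fix $\eta\in(0,1)$. Let $\ell\ge(1+\eta)\ell_*$ and $\mu\in[e^{-\gamma},1)$ be non-random, and use the levels*
$$\ell_k=\ell\,\mu^{-\max(G-k,0)},\tag{21}$$
*where $G\le p^2$ is any non-negative integer, possibly data dependent, for which $\ell_0\ge\ell_{\max}$.*

*With probability tending to one, $\min_{\mathcal A}|b_j|\ge(1+\eta)\Psi\ell$ implies all the conclusions of Theorem 3.1(v). Moreover, for every index $k_1$ with $\min_{\mathcal A}|b_j|\ge(1+\eta)\Psi\ell_{k_1}$,*
$$\operatorname{sgn}\theta^k=\operatorname{sgn}b\qquad\text{for all }k\ge k_1+C\sqrt{p/n}\,\log(2s).$$

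**Proof.** Now $c\asymp1$, $\gamma\asymp\omega$ and $T_k\asymp\omega\ell_k$. We study the iteration restricted to $\mathcal A$. By Lemma 2.2(b), Lemma 2.3(b) applies in the Euclidean norm. Since $\|b\|\le2\sqrt s\,\ell_0$, it gives
$$\|x_{\mathcal A}^k\|\lesssim\sqrt s\,\ell_k.\tag{22}$$

*Step 1: the coefficients settle.* Let $Y_j^k=\omega\sum_{i=0}^ke^{-4\gamma(k-i)}|Z_j^i|$. Summing (14) in coordinate $j\in\mathcal A$ and using (16), we get
$$\|x_j^k\|\le C_2(|b_j|+Y_j^k)\qquad(k\ge k_1).$$
Put $N=\lceil C_1\gamma^{-1}\log(2+2C_2)\rceil$, and let $k\ge k_1+N$. Both $Y_j^{k-N}$ and $\omega\sum_{k-N<i\le k}|Z_j^i|$ are at most $e^{4\gamma N}Y_j^k$, and $\gamma N=O(1)$.

Hence there is a constant $\epsilon_1>0$ such that Lemma 2.5 applies with $k_0=k-N$ whenever $Y_j^k\le\epsilon_1|b_j|$. In that case $\theta_j^k\ne0$ and $|u_j^k|\le a/2$. Otherwise, $|u_j^k|\le T_{k_1}\lesssim\omega|b_j|\lesssim\omega Y_j^k$. In either case,
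$$|u_j^k|\le a/2+C\omega Y_j^k\qquad(k\ge k_1+N).\tag{23}$$

Choose positive $\epsilon_n\to0$ with $a\sqrt s\le\epsilon_n\omega\ell_*$. Set
$$\chi_k=\ell_{k_1}\big(\sqrt s\,e^{-\gamma(k-k_1)}+\epsilon_n\big),\qquad E=\sup_k\|x_{\mathcal A}^k\|/\chi_k.$$
By (22), $E$ is finite. Lemma 2.2(b) gives $\|Y_{\mathcal A}^k\|\le o(1)E\chi_k$. Use (16) for $k<k_1+N$, and use (23) and Lemma 2.2(c) afterwards. This yields
$$\|F_{\mathcal A}^k\|\lesssim(1+o(1)E)\chi_k\qquad\text{for all }k.$$
Since $\|b\|\lesssim\chi_{-1}$, Lemma 2.3(b) gives $E\lesssim1+o(1)E$. Therefore
$$\|x_{\mathcal A}^k\|\lesssim\chi_k.\tag{24}$$
In particular, $\|e^k\|\le\min_{\mathcal A}|b_j|/2$ for $k\ge k_1+C\omega^{-1}\log(2s)$.

*Step 2: no other variable enters.* By (12), $\omega W^k=X^Tq^k/n$, where
$$q^k=-\sum_{i=0}^k(\Gamma+\rho I)^{-1}\varphi(\Gamma)^iX_{\mathcal A}f_{\mathcal A}^{k-i}.$$
Lemma 2.2(a), together with (22) and (24), gives
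$$\|q^k\|\lesssim\omega\sqrt n\,\min(\sqrt s\,\ell_k,\chi_k).$$

Fix $G$. The quantities $b$, $\nu_{\mathcal A}^k$ and $(K^i)_{\mathcal{AA}}$ are functions of $(X_{\mathcal A},\varepsilon,\Gamma)$. Hence so are the restricted iterates on $\mathcal A$ and the vectors $q^k$. Multiplying $X_{\mathcal A^c}$ on the right by an orthogonal matrix preserves both this triple and the law of $(X,\varepsilon)$. Therefore $X_{\mathcal A^c}^Tq^k$ has a rotation-invariant law.

Its norm is at most $2\sqrt p\,\|q^k\|$. Concentration on the sphere and a union bound over $G\le p^2$ and $k\le2p^2$ give, with probability tending to one,
$$\max_{l\notin\mathcal A}\omega|W_l^k|\lesssim\frac{\sqrt{\log p}\,\|q^k\|}n\lesssim\sqrt{\frac{s\log p}n}\;T_k=o(T_k).$$
For $k>2p^2$, use (24) with $k_1=G$. Then $\chi_k=o(\ell)$, and the Cauchy–Schwarz inequality gives $\omega|W_l^k|\lesssim\omega\chi_k=o(T_k)$.

Thus $\rho|w_l^k|\le(1+o(1))\ell_*+o(\ell_k)<\ell_k$ for all $k$ and all $l\notin\mathcal A$. The restricted iteration is therefore the actual one. Convergence and the error bound follow as in Theorem 3.1(v), with the Euclidean norm. ∎

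**Remark 3.2.** Take $\mu=e^{-\gamma}$ and the smallest possible $G$. The signs are then correct after $O(\sqrt{p/n}\,\log(2s\ell_0/\ell))$ iterations. Each costs $O(np)$ after one factorization [1]. None of the intermediate problems has to be solved, which supports the use of a single inner iteration in [1].

### 3.3. The recovery threshold and the choice of $\rho$

We now pass from the oracle estimator $b$ to the true coefficients.

**Theorem 3.3 (Exact recovery threshold).** *Assume (C1)–(C3), let $\beta_{\rm crit}$ be given by (5), and fix a sufficiently small $\eta>0$. The following hold with probability tending to one.*

*(a) Suppose that $\min_{\mathcal A}|\beta_j|\ge(1+\eta)\beta_{\rm crit}$, and take $\ell=(1+\eta/4)\ell_*$. Under (18), every admissible, eventually constant schedule gives convergence to a KKT point with $\operatorname{sgn}\theta^\infty=\operatorname{sgn}\beta$. If $\rho\asymp\sqrt{p/n}$, the schedules of Theorem 3.2 do so without (18).*

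*(b) Suppose that (18) holds and that the non-zero coefficients have a common magnitude of at most $(1-\eta)\beta_{\rm crit}$. Then every admissible schedule has $\operatorname{sgn}\theta^k\ne\operatorname{sgn}\beta$ for infinitely many $k$. If $\rho\asymp\sqrt{p/n}$, so does every schedule with $\ell_0\le\ell_{\max}$, however fast it decreases.*

**Proof.** Given $X$, we have $b_{\mathcal A}-\beta_{\mathcal A}=\sigma n^{-1/2}H_{\mathcal{AA}}^{-1/2}z$ with $z\sim N(0,I_s)$. By Lemma 2.2(a) and a union bound, this vector is within $o(\ell_*)$ of $\sigma n^{-1/2}z$ in the maximum norm. Hence, with probability tending to one,
$$\|b-\beta\|_\infty\le\sigma\sqrt{\frac{2\log s}n}+o(\ell_*),\qquad\min_{j\in\mathcal A}\operatorname{sgn}(\beta_j)(b_j-\beta_j)\le-\sigma\sqrt{\frac{2\log s}n}+o(\ell_*).$$

In case (a), $\operatorname{sgn}b=\operatorname{sgn}\beta$ and $\min_{\mathcal A}|b_j|\ge(1+\eta/4)\Psi\ell$. Apply Theorem 3.1(v) or Theorem 3.2 with margin $\eta/4$.

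In case (b), some $j\in\mathcal A$ has $\operatorname{sgn}(\beta_j)b_j\le(1-\eta+o(1))\Psi\ell_*$. Since (18) implies $s^2\le p$, also $\operatorname{sgn}(\beta_j)b_j\ge-3\ell_*/4$. Thus $|b_j|\le(1-\eta/4)^2\Psi\ell_*$. Apply Theorem 3.1 with margin $\eta/4$, using (i) if $\ell<(1-\eta/4)\ell_*$ and (iii) otherwise.

Finally, if $\rho\asymp\sqrt{p/n}$, then $\Psi=O(1)$ and $\ell_{\max}=\|Hb+\zeta\|_\infty=O(\ell_*)$. So every schedule with $\ell_0\le\ell_{\max}$ and $\ell\ge(1-\eta/4)\ell_*$ satisfies (8) for a suitable constant $C_0$. Part (i) covers all the others. ∎

**Remark 3.3.** If $\rho\sqrt{n/p}\to c_0>0$, then $\Psi\to\max\{1,1/(c_0V(c_0))\}$. Some values are:

| $c_0$ | 0.1 | 0.2 | 0.3 | $\ge c_*$ |
|---|---|---|---|---|
| $\lim\Psi$ | 11.0 | 3.40 | 1.62 | 1 |

If $\rho=o(\sqrt{p/n})$, Lemma 2.1(c) gives
$$\Psi\sim\frac{(p/n)^{3/4}}{\rho\sqrt{2\pi(1+\rho)}}.$$
For example, let $s$ be fixed and $p=n^{1.4}$. Then $\rho=1$ needs coefficients of order $\sigma n^{-1/5}\sqrt{\log n}$, whereas $\rho=\sqrt{p/n}$ needs only the optimal order $\sigma n^{-1/2}\sqrt{\log n}$.

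## 4. Concluding remarks

The parameter $\rho$ determines which signals ADMM with continuation can recover. Within the range studied here, the algorithm attains the optimal boundary exactly when $\liminf\rho\sqrt{n/p}\ge c_*$. The choice $\rho=\sqrt{p/n}$ meets this condition at no extra cost per iteration.

All the experiments in [1] have $p/n\le5$, so $\rho=1$ gives $\rho\sqrt{n/p}\ge0.44>c_*$. This is consistent with the good performance reported there, although our asymptotic results do not cover those designs.

The results have three limitations. They concern independent Gaussian predictors and the near-$L_0$ range (C3). The lower bounds, and the upper bounds for $\rho=o(\sqrt{p/n})$, require (18). Finally, the lower bounds concern convergence and eventual selection. They do not exclude that an information criterion finds the true model at an intermediate point of an oscillating path. The thresholds for correlated designs, and for $a$ comparable to the signal, remain open.
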